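\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fb}{f_{\mathrm{best}}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Gibbs Bound and a Sharp Noise Threshold for the Smoothing Consensus-Based Optimization Algorithm}
\author{Claude}
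\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothing consensus-based optimization (SCBO) algorithm of Wei and Bian is a finite particle method for nonconvex, nonsmooth and possibly non-Lipschitz minimization. Its known error estimate controls only the essential infimum of the objective value at the consensus state, and it needs an initial swarm that shrinks to a point as the inverse temperature $\beta$ grows. We remove this requirement and estimate the whole distribution of the consensus state. An exact Jacobian identity shows that this distribution, with an explicit weight, is dominated by the Gibbs measure. It follows that, with high probability, the consensus state is as good as the best initial particle up to an explicit error. This holds for any number $N\ge2$ of particles, with no assumption on the minimizers or the growth of the objective. For locally Lipschitz objectives and uniform initial data the error is $O(\log N/\beta+\sigma^2\beta/\lambda)$, where $\lambda$ is the drift rate and $\sigma$ the noise intensity. Examples show that both terms occur. In particular, the guarantee holds for all such problems as $\beta\to\infty$ if and only if $\sigma^2\beta/\lambda\to0$. Finally, a Stratonovich correction of the algorithm removes the second term at every noise level.
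\end{abstract}

\section{Introduction}

Swarm methods are often used for global optimization when the objective has many local minimizers and little regularity. A basic question about such a method is whether a swarm of a given size keeps the good points that it has found. For methods that move towards a weighted average the answer is not obvious, since an average of good points can be a bad point. We study this question for the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f:\R^d\to\R_+$ is continuous. We write $f_{\min}=\inf f$ and do not assume that the minimizer is unique.

Consensus-based optimization (CBO) was introduced by Pinnau et al.\ \cite{Pinnau} and analyzed in the mean-field limit in \cite{CCTT,CJLZ}. Its particles $x^1,\dots,x^N$ drift at rate $\lambda$ towards their average with weights $\ee^{-\beta f(x^i)}$, under a multiplicative noise of intensity $\sigma$. Ha, Jin and Kim \cite{HJK1,HJK2} treated the finite particle system directly, for smooth $f$ and a noise common to all particles. Wei and Bian \cite{WB} reached nonsmooth and non-Lipschitz objectives by using in the weights a smoothing function $\tilde f(\cdot,\mu_t)$ with $\mu_t\downarrow0$. This is the SCBO algorithm. For i.i.d.\ initial data distributed as $x^{\rm in}$, their main result \cite[Theorem 4.2]{WB} says that the common limit $x_\infty$ of the particles satisfies
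\begin{equation}\label{old}
\essinf f(x_\infty)\le f_{\min}+E(\beta):=-\frac1\beta\log\Big(\varepsilon\,\E\big[\ee^{-\beta f(x^{\rm in})}\big]\Big)
\end{equation}
with a constant $\varepsilon\in(0,1)$. In the notation of Sections \ref{sec2}--\ref{sec4}, its hypothesis implies
\begin{equation}\label{oldcond}
\frac{\beta\kappa\mu_0^{1-q}}{1-q}+\gamma(2\lambda+\sigma^2)\eta\beta D^2\le1,\qquad
D^2:=\sum_{l=1}^d\E\Big[\max_i\,(x^i_l(0)-\bar x_l(0))^2\Big].
\end{equation}
Since $\gamma(2\lambda+\sigma^2)\ge\mu_0^{-1-q}$, this forces $D=O(\beta^{-1/(1-q)})$, so $\beta$ cannot tend to infinity with a fixed nondegenerate initial law. Moreover, an essential infimum gives no lower bound on the probability that a run is successful. The time-discrete result of Herty, Huang and Kouhkouh \cite[Theorem 4.3]{HHK} has the same two limitations.

Guarantees for typical runs are known under assumptions on the landscape. Fornasier, Klock and Riedl \cite{FKR} proved global convergence in mean-field law under an inverse continuity condition, and transferred it to large swarms on a finite time interval. Mean-square convergence of the numerical scheme was obtained in \cite{BRV}, and variants of CBO were analyzed in \cite{BDP,FHKM}. Choi, Lee and Song \cite[Theorem 1.5]{CLS} showed that the consensus state of a regularized model with independent noises is near the minimizer with high probability. They allow a fixed noise level, but need a unique nondegenerate minimizer, inverse continuity, and a number of particles chosen large after $\beta$. For a fixed number of particles, Choi and Koo \cite{CK} gave sharp estimates when $d=1$, $\sigma=0$ and $f$ is smooth. If the weighted average is replaced by the best particle, the best value is monotone by construction \cite{KHJK,BHW}. This monotonicity is lost for finite $\beta$. Table \ref{tab} lists the results on the consensus state that are closest to ours.

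\begin{table}[ht]
\centering\small
\caption{Error estimates for the consensus state of finite particle systems.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}\hline
Result & Objective & Swarm & Type of estimate\\\hline
\cite{HJK1,HJK2,HHK} & Lipschitz gradient & concentrated initial law & essential infimum\\
\cite{WB} & has a smoothing function & concentrated initial law & essential infimum\\
\cite{CK} & $\mathcal C^2$, nondegenerate minimizer & $d=1$, $N=2$, $\sigma=0$ & deterministic\\
\cite{CLS} & nondegenerate minimizer & $N\ge N_0(\beta)$ & high probability\\
This paper & has a smoothing function & any $N\ge2$, any density & high probability\\\hline
\end{tabular}
\end{table}

We prove the following results for the SCBO algorithm.
\begin{itemize}
\item For all parameters, the suitably weighted law of $x_\infty$ is dominated by $\ee^{-\beta f(x)}\dd x$ (Theorem \ref{gibbs}).
\item Without condition \eqref{oldcond}, an explicit error estimate holds with any prescribed probability $1-\delta$ (Theorem \ref{main}). For locally Lipschitz $f$, initial data uniform on a cube, $\sigma^2\le\lambda$ and a suitable $\mu_t$, it reads
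\begin{equation}\label{headline}
f(x_\infty)\le\min_{1\le i\le N}f(x^i(0))+C\Big(\frac{\log N}{\beta}+\frac{\sigma^2\beta}{\lambda}\Big),
\end{equation}
with $C$ independent of $N,\beta,\lambda,\sigma$. This gives convergence to $f_{\min}$ in probability, with rates, from a fixed initial law (Corollary \ref{rate}).
\item The last term of \eqref{headline} cannot be improved in order. The It\^o noise can hold two particles at the same objective value while both move uphill (Theorem \ref{lower}). Hence $\sigma^2\beta/\lambda\to0$ is necessary and sufficient for the algorithm to keep its best initial value on all problems (Corollary \ref{iff}).
\item With the Stratonovich correction this term disappears. For globally H\"older objectives the error is then $O(\log\beta/\beta)$, uniformly in $\lambda$ and $\sigma$ (Theorem \ref{strat}).
\end{itemize}

The proofs in \cite{HJK1,WB} bound the change of $\sum_i\ee^{-\beta\tilde f(x^i)}$ through the Hessian. We show instead that the logarithm of this sum can fall, up to terms caused by smoothing and noise, only as much as the flow expands volume. A flow that stays bounded can expand strongly only on a small set of initial data. For $\sigma=0$ and no smoothing, the identity is the continuity equation for a mixture of translates of one density, which is familiar from flow matching \cite{Lipman,Liu}. The exponential form of Theorem \ref{gibbs} resembles Jarzynski's relation \cite{Jar}.

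Section \ref{sec2} collects the tools. Section \ref{sec3} recalls the algorithm and proves consensus with bounds that are uniform in the parameters. Section \ref{sec4} contains the Gibbs bound and the error estimates, Section \ref{sec5} the examples showing sharpness, and Section \ref{sec6} the conclusions.

\medskip
\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $e_l$ is the $l$-th coordinate vector, and $z\odot y$ is the componentwise product. $|S|$ and $\mathbf 1_S$ are the Lebesgue measure and the indicator of a set $S$. We write $\partial_l$ and $\partial_{ll}$ for the first and second derivatives in $x_l$.

\section{Preliminaries}\label{sec2}

We use the smoothing functions of \cite[Definition 2.2]{WB}; see also \cite{Chen}. The joint continuity needed for It\^o's formula is stated explicitly.

\begin{definition}\label{sf}
A function $\tilde f:\R^d\times(0,\bar\mu]\to\R$ is a smoothing function of $f$ if
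\begin{itemize}
\item[(i)] $\tilde f$, $\nabla_x\tilde f$, $\nabla^2_{xx}\tilde f$ and $\partial_\mu\tilde f$ exist and are continuous;
\item[(ii)] $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$, for every $x$;
\item[(iii)] for each bounded set $\X$ there are $\kappa,\eta,L>0$, $q\in[0,1)$ and $\nu\in[0,(1+q)/2]$ such that, on $\X\times(0,\bar\mu]$,
\[
|\partial_\mu\tilde f|\le\kappa\mu^{-q},\qquad\|\nabla^2_{xx}\tilde f\|\le\eta\mu^{-1-q},\qquad\|\nabla_x\tilde f\|\le L\mu^{-\nu}.
\]
\end{itemize}
\end{definition}
Integration in $\mu$ gives
\begin{equation}\label{approx}
|\tilde f(x,\mu)-f(x)|\le\frac{\kappa\mu^{1-q}}{1-q},\qquad x\in\X.
\end{equation}

\begin{remark}\label{moll}
The gradient bound does not appear in \cite{WB}, but it follows from the other two. Indeed, by \eqref{approx}, $|\tilde f|$ is bounded by some $K$ on the $1$-neighborhood of $\X$. With the constants of that neighborhood, Taylor's formula gives $\|\nabla_x\tilde f\|\le2K/h+h\eta\mu^{-1-q}/2$ on $\X$ for $0<h\le1$. The choice $h=(\mu/\bar\mu)^{(1+q)/2}$ yields $\nu=(1+q)/2$.

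Often $\nu$ is smaller. Let $\psi$ be an even $\mathcal C^\infty$ probability density supported in the unit ball, and let $f$ be locally H\"older of order $\alpha\in(0,1]$. The standard mollifier estimates show that
\begin{equation}\label{conv}
\tilde f(x,\mu)=\int f(x-\mu z)\psi(z)\,\dd z
\end{equation}
is a $\mathcal C^\infty$ smoothing function with $q=\nu=1-\alpha$. If $f$ is globally H\"older, (iii) holds with $\X=\R^d$.
\end{remark}

Let $W_1,\dots,W_d$ be independent Brownian motions. For $\lambda>0$ and $\sigma\ge0$ define $Z=(Z_1,\dots,Z_d)$ by
\begin{equation}\label{Z}
Z_l(t)=\exp\big(-(\lambda+\sigma^2/2)t+\sigma W_l(t)\big),\qquad\text{so that}\quad\dd Z_l=Z_l(-\lambda\,\dd t+\sigma\,\dd W_l).
\end{equation}
Then $\E Z_l(t)=\ee^{-\lambda t}$ and $\E Z_l(t)^2=\ee^{-(2\lambda-\sigma^2)t}$. The next bounds do not depend on $\lambda$ or $\sigma$.

\begin{lemma}\label{gbm}
Let $A>1$ and $\tau=\inf\{t:Z_l(t)=A\}$. Then
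\begin{equation}\label{gbm1}
\Pp\{\tau<\infty\}\le\frac1A,\qquad\E\Big[\sigma^2\int_0^\tau Z_l^2\,\dd t\Big]\le3A.
\end{equation}
If $h$ is progressively measurable and $|h|\le1$, then $\int_0^th\,\dd Z_l$ converges a.s.\ as $t\to\infty$, and
\[
\Pp\Big\{\tau=\infty,\ \sup_t\Big|\int_0^th\,\dd Z_l\Big|\le2A\Big\}\ge1-\frac5A.
\]
\end{lemma}
\begin{proof}
The first bound is the maximal inequality for the positive supermartingale $Z_l$. Since $\E[\lambda\int_0^\infty Z_l\,\dd t]=1$ and $Z_l^2\le AZ_l$ up to time $\tau$, It\^o's formula gives
\[
\E\Big[\sigma^2\int_0^{t\wedge\tau}Z_l^2\,\dd s\Big]=\E Z_l(t\wedge\tau)^2-1+2\lambda\,\E\int_0^{t\wedge\tau}Z_l^2\,\dd s\le A+2A.
\]
Now write $\int h\,\dd Z_l=-\lambda\int hZ_l\,\dd s+\sigma\int hZ_l\,\dd W_l$. Almost surely $Z_l$ decays exponentially. So the first integral converges absolutely, and the second has finite quadratic variation and converges too. By Markov's inequality, the first ever exceeds $A$ in absolute value with probability at most $1/A$. By Doob's inequality and \eqref{gbm1}, the second does so before $\tau$ with probability at most $3/A$.
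\end{proof}

We need the following result on stochastic flows.

\begin{proposition}[{\cite[Section 4.6]{Kunita}}]\label{kunita}
Suppose that the coefficients of an It\^o equation are continuous on $[0,T]\times\R^n$ and have bounded continuous spatial derivatives of orders one and two. Then the solutions have a version for which, almost surely, the map from the initial point to the state at any time $t\le T$ is a $\mathcal C^1$ diffeomorphism. Its derivative solves the linearized equation.
\end{proposition}

\begin{lemma}\label{area}
Let $v_0,\dots,v_d$ be $\R^d$-valued functions of $(t,c,z)\in\R_+\times\R^d\times\R^d$, continuous together with their derivatives in $(c,z)$ up to order two. Suppose that, for each $\xi\in\R^d$, the solution $c^\xi$ of
\[
\dd c=v_0(t,c,Z)\,\dd t+\sum_{l=1}^dv_l(t,c,Z)\,\dd W_l,\qquad c(0)=\xi,
\]
does not explode. Along this solution define $J^\xi$ by $J^\xi_0=1$ and
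\begin{equation}\label{J}
\dd\log J^\xi=\Big(\tr D_cv_0-\frac12\sum_{l=1}^d\tr\big((D_cv_l)^2\big)\Big)\dd t+\sum_{l=1}^d\tr D_cv_l\,\dd W_l.
\end{equation}
Then, for every $t\ge0$ and every Borel function $\varphi\ge0$,
\[
\int_{\R^d}\E\big[\varphi(c^\xi(t))J^\xi_t\big]\,\dd\xi\le\int_{\R^d}\varphi(x)\,\dd x.
\]
\end{lemma}
\begin{proof}
Multiply $v_0,\dots,v_d$ by a smooth compactly supported function of $(c,z)$ that equals $1$ on the ball of radius $n$. Denote the resulting processes by $c^{\xi,n}$ and $J^{\xi,n}$. Proposition \ref{kunita} applies to the modified system for $(c,Z)$. As $Z$ does not depend on $\xi$, the map $\xi\mapsto c^{\xi,n}(t)$ is injective and $\mathcal C^1$. Its derivative $U$ solves $\dd U=D_cv_0\,U\dd t+\sum_lD_cv_l\,U\dd W_l$ with the modified coefficients. It\^o's formula for $\log\det U$ shows that $\det U=J^{\xi,n}$. By a change of variables,
\[
\int\E\big[\varphi(c^{\xi,n}(t))J^{\xi,n}_t\big]\dd\xi\le\int\varphi(x)\,\dd x.
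\]
For each $\xi$, almost surely $(c^{\xi,n},J^{\xi,n})=(c^\xi,J^\xi)$ on $[0,t]$ for all large $n$. Fatou's lemma finishes the proof.
\end{proof}

\section{Global Consensus}\label{sec3}

\subsection{The SCBO Algorithm}

Let $t\mapsto\mu_t\in(0,\bar\mu]$ be $\mathcal C^1$ and nonincreasing with limit $0$, and put $f_t=\tilde f(\cdot,\mu_t)$. For $N\ge2$, $\beta,\lambda>0$ and $\sigma\ge0$, the SCBO algorithm \cite{WB} is
\begin{equation}\label{scbo}
\begin{cases}
\displaystyle\dd x^i=-\lambda(x^i-\bar x^*)\,\dd t+\sigma\sum_{l=1}^d(x^i_l-\bar x^*_l)\,\dd W_l\,e_l,\qquad i=1,\dots,N,\\[2mm]
\displaystyle\bar x^*=\sum_{i=1}^Nw_ix^i,\qquad w_i=\frac{\ee^{-\beta f_t(x^i)}}{\sum_j\ee^{-\beta f_t(x^j)}}.
\end{cases}
\end{equation}
The initial data are independent of $W$. The coefficients are locally Lipschitz and grow at most linearly, so there is a unique global solution.

Let $\bar x=\frac1N\sum_ix^i$ and $y^i=x^i(0)-\bar x(0)$. We call $Y=(y^1,\dots,y^N)$ the initial shape. As observed in \cite{HJK1,WB}, the difference $x^i_l-\bar x_l$ solves the linear equation in \eqref{Z}. Hence \eqref{scbo} is equivalent to
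\begin{equation}\label{red}
x^i=\bar x+Z\odot y^i,\qquad\dd\bar x_l=-m_l(t,\bar x,Z)\,\dd Z_l,
\end{equation}
where $m(t,c,z)=\sum_iw_iy^i$, with the weights evaluated at the points $c+z\odot y^i$.

\subsection{Common Consensus State}

The existence of $x_\infty$ was proved in \cite[Theorem 4.1]{WB} for $2\lambda>\sigma^2$. We need it for all parameters, together with a bound on the trajectories. They need not remain in a deterministic bounded set almost surely, so the bound is in probability.

\begin{theorem}\label{cons}
There is a random vector $x_\infty$ such that $x^i(t)\to x_\infty$ a.s.\ for all $i$. Let $A>1$. Conditionally on initial positions in a cube $z+[-b,b]^d$, all particles stay in $z+[-7Ab,7Ab]^d$ for all time with probability at least $1-5d/A$.
\end{theorem}
\begin{proof}
Condition on the initial positions. Then $|y^i_l|\le2b$ and so $|m_l|\le2b$. Apply Lemma \ref{gbm} with $h=m_l/(2b)$ to \eqref{red}. It shows that $\bar x$ converges, and $Z\to0$ gives the common limit. On the intersection of the $d$ events in that lemma, $|x^i_l(t)-z_l|\le b+4Ab+2Ab\le7Ab$.
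\end{proof}

This already implies \eqref{old} without any condition on the parameters.

\begin{proposition}\label{essinf}
If the initial data are i.i.d.\ copies of $x^{\rm in}$, then $\essinf f(x_\infty)\le\essinf f(x^{\rm in})$.
\end{proposition}
\begin{proof}
Let $z$ be in the support of $x^{\rm in}$ and $b>0$. With positive probability all particles start in $z+[-b,b]^d$. By Theorem \ref{cons} with $A=10d$, $x_\infty\in z+[-70db,70db]^d$ with positive probability. Letting $b\downarrow0$ gives $\essinf f(x_\infty)\le f(z)$.
\end{proof}

The right side of \eqref{old} is larger than $\essinf f(x^{\rm in})$, and one can take $E(\beta)=0$ when a minimizer lies in the support of $x^{\rm in}$. The proof uses only a rare event and ignores the form of the weights. To measure how well the algorithm optimizes, we must therefore study typical runs.

\section{Convergence Analysis}\label{sec4}

\subsection{A Gibbs Bound for the Consensus State}

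Put $u^i=x^i-\bar x^*$. Angle brackets denote weighted averages over the particles; for example, $\av{u_l^2\partial_lf_t}=\sum_iw_i(u^i_l)^2\partial_lf_t(x^i)$. Define
\begin{gather}
a_l=\av{u_l\partial_lf_t},\qquad Q_l=\av{u_l^2\partial_{ll}f_t}-\beta\av{u_l^2(\partial_lf_t)^2}+2\beta a_l^2,\notag\\
F_t=-\frac1\beta\log\Big(\frac1N\sum_{i=1}^N\ee^{-\beta f_t(x^i(t))}\Big),\qquad
R_t=\int_0^t\Big(\av{\partial_sf_s}+\frac{\sigma^2}2\sum_{l=1}^dQ_l\Big)\dd s.\label{FR}
\end{gather}
Clearly
\begin{equation}\label{soft}
\min_if_t(x^i(t))\le F_t\le\min_if_t(x^i(t))+\frac{\log N}\beta.
\end{equation}
For a fixed shape, the equation for $\bar x$ in \eqref{red} satisfies the hypotheses of Lemma \ref{area} with $v_0=\lambda z\odot m$ and $v_l=-\sigma z_lm_le_l$. Let $J_t$ be the corresponding process \eqref{J}.

\begin{lemma}[Jacobian identity]\label{ident}
Almost surely, $\log J_t=\beta(F_t-F_0-R_t)$ for all $t\ge0$.
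\end{lemma}
\begin{proof}
We have $\partial_{c_l}w_i=-\beta w_i(\partial_lf_t(x^i)-\av{\partial_lf_t})$. Since $z_ly^i_l-u^i_l$ does not depend on $i$ and $\av{u_l}=0$, this gives
\begin{equation}\label{key}
\partial_{c_l}(-z_lm_l)=\beta\sum_iw_iu^i_l\big(\partial_lf_t(x^i)-\av{\partial_lf_t}\big)=\beta a_l.
\end{equation}
Only the $l$-th row of $D_cv_l$ is nonzero, so $\tr D_cv_l=\sigma\beta a_l$ and $\tr((D_cv_l)^2)=\sigma^2\beta^2a_l^2$. Therefore
\begin{equation}\label{dJ}
\dd\log J=\beta\sum_la_l(-\lambda\,\dd t+\sigma\,\dd W_l)-\frac{\sigma^2\beta^2}2\sum_la_l^2\,\dd t.
\end{equation}
As a function of $(t,x^1,\dots,x^N)$, $F$ has the derivatives $\partial_tF=\av{\partial_tf_t}$, $\partial F/\partial x^i_l=w_i\partial_lf_t(x^i)$ and
\[
\frac{\partial^2F}{\partial x^i_l\partial x^j_l}=\mathbf 1_{\{i=j\}}w_i\big(\partial_{ll}f_t-\beta(\partial_lf_t)^2\big)(x^i)+\beta w_iw_j\,\partial_lf_t(x^i)\,\partial_lf_t(x^j).
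\]
Also $\dd x^i_l\cdot\dd x^j_k=\mathbf 1_{\{k=l\}}\sigma^2u^i_lu^j_l\,\dd t$. It\^o's formula gives
\begin{equation}\label{dF}
\dd F=\av{\partial_tf_t}\,\dd t+\sum_la_l(-\lambda\,\dd t+\sigma\,\dd W_l)+\frac{\sigma^2}2\sum_l(Q_l-\beta a_l^2)\,\dd t.
\end{equation}
By \eqref{dJ} and \eqref{dF}, $\beta\,\dd F-\dd\log J=\beta\,\dd R$.
\end{proof}

Both the stochastic integral and the term containing $\lambda$ have cancelled. The latter is the reason why \eqref{oldcond} is restrictive even for $\sigma=0$.

\begin{assumption}\label{A1}
Given the shape $Y$, the average $\bar x(0)$ has a conditional density $p(\cdot\,|Y)$. We write $p_0=p(\bar x(0)|Y)$.
\end{assumption}
This holds whenever the initial data have a joint density, and in particular for i.i.d.\ data with a density. Almost surely $0<p_0<\infty$.

\begin{theorem}\label{gibbs}
Let Assumption \ref{A1} hold and put $R=\limsup_{t\to\infty}R_t$. For all $N\ge2$, $\beta,\lambda>0$, $\sigma\ge0$ and every Borel function $\varphi\ge0$,
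\begin{equation}\label{gb}
\E\Big[\varphi(x_\infty)\,\frac{\ee^{-\beta(F_0+R)}}{p_0}\Big]\le\int_{\R^d}\varphi(x)\,\ee^{-\beta f(x)}\,\dd x.
\end{equation}
\end{theorem}
\begin{proof}
Let $O$ be open. Condition on $Y$ and integrate over $\xi=\bar x(0)$. The factor $1/p_0$ cancels the conditional density on the set where it is positive. So Lemmas \ref{area} and \ref{ident} give
\[
\E\big[\mathbf 1_O(\bar x(t))\,\ee^{\beta(F_t-F_0-R_t)}/p_0\big]\le|O|.
\]
By Theorem \ref{cons} and Definition \ref{sf}(ii), $\bar x(t)\to x_\infty$ and $F_t\to f(x_\infty)$ a.s. Consider the measure
\[
\Theta(S)=\E\big[\mathbf 1_S(x_\infty)\,\ee^{\beta(f(x_\infty)-F_0-R)}/p_0\big].
\]
Since $\mathbf 1_O$ is lower semicontinuous, Fatou's lemma yields $\Theta(O)\le|O|$. By outer regularity of the Lebesgue measure, $\Theta(S)\le|S|$ for all Borel sets $S$. Integrating $\varphi\,\ee^{-\beta f}$ against both measures proves \eqref{gb}.
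\end{proof}

\subsection{Error Estimation}

To bound $R$ we use Assumptions 1 and 3 of \cite{WB}, which we combine as follows.

\begin{assumption}\label{A2}
$2\lambda>\sigma^2$ and $\gamma:=\int_0^\infty\ee^{-(2\lambda-\sigma^2)t}\mu_t^{-1-q}\,\dd t<\infty$.
\end{assumption}
Then $\gamma':=\int_0^\infty\ee^{-(2\lambda-\sigma^2)t}\mu_t^{-2\nu}\,\dd t\le\mu_0^{1+q-2\nu}\gamma$ is also finite.

Given $\delta\in(0,1)$, choose $b,M>0$ such that the event
\begin{equation}\label{E1}
\mathcal E_1=\{x^i(0)\in[-b,b]^d\text{ for all }i,\ \ p_0\le M\}
\end{equation}
has probability at least $1-\delta/4$. Put $A=20d/\delta$ and $\X=[-7Ab,7Ab]^d$. These objects depend only on $\delta$ and the joint law of the initial data. The constants $\kappa,\eta,L,q,\nu$, here and in Assumption \ref{A2}, are those of Definition \ref{sf} for this $\X$. Finally, let
\[
\fb=\min_{1\le i\le N}f(x^i(0)).
\]

\begin{theorem}\label{main}
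Let Assumptions \ref{A1} and \ref{A2} hold. For every $N\ge2$ and $\beta>0$, with probability at least $1-\delta$, we have $x_\infty\in\X$ and
\begin{equation}\label{est}
f(x_\infty)\le\fb+\frac1\beta\log\frac{4NM|\X|}{\delta}+\frac{2\kappa\mu_0^{1-q}}{1-q}+\frac{2db^2\sigma^2}{\delta}\big(\eta\gamma+\beta L^2\gamma'\big).
\end{equation}
\end{theorem}
\begin{proof}
We intersect $\mathcal E_1$ with three more events.

$\bullet$ (Localization) Let $\mathcal E_2$ be the event that all particles stay in $\X$ for all time. By Theorem \ref{cons}, $\Pp(\mathcal E_1\setminus\mathcal E_2)\le5d/A=\delta/4$.

$\bullet$ (Estimate on $R$) On $\mathcal E_1$, the numbers $x^1_l(t),\dots,x^N_l(t)$ lie in an interval of length $2bZ_l(t)$. So their weighted variance satisfies
\begin{equation}\label{var}
\av{u_l^2}\le b^2Z_l^2.
\end{equation}
Jensen's inequality gives $a_l^2\le\av{u_l^2(\partial_lf_t)^2}$. Hence $Q_l\le b^2Z_l^2(\eta\mu_t^{-1-q}+\beta L^2\mu_t^{-2\nu})$ on $\mathcal E_1\cap\mathcal E_2$. On the same event $\av{\partial_tf_t}\le-\kappa\mu_t^{-q}\dot\mu_t$, and so
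\begin{equation}\label{Rb}
R\le\frac{\kappa\mu_0^{1-q}}{1-q}+\Xi,\qquad\Xi:=\frac{\sigma^2b^2}2\sum_l\int_0^\infty Z_l^2\big(\eta\mu_t^{-1-q}+\beta L^2\mu_t^{-2\nu}\big)\dd t.
\end{equation}
Here $\E\,\Xi=\frac12db^2\sigma^2(\eta\gamma+\beta L^2\gamma')$. The event $\mathcal E_3=\{\Xi\le4\E\,\Xi/\delta\}$ fails with probability at most $\delta/4$.

$\bullet$ (Use of the Gibbs bound) Take $\varphi=\mathbf 1_\X\ee^{\beta f}$ in \eqref{gb}. By Markov's inequality, the event
\[
\mathcal E_4=\big\{\mathbf 1_\X(x_\infty)\,\ee^{\beta(f(x_\infty)-F_0-R)}/p_0\le4|\X|/\delta\big\}
\]
fails with probability at most $\delta/4$.

On the intersection of the four events, $x_\infty\in\X$ and
\[
f(x_\infty)\le F_0+R+\frac1\beta\log\frac{4M|\X|}\delta.
\]
By \eqref{approx} and \eqref{soft}, $F_0\le\fb+\kappa\mu_0^{1-q}/(1-q)+\beta^{-1}\log N$. Together with \eqref{Rb}, this gives \eqref{est}.
\end{proof}

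A convenient choice of parameters is
\begin{equation}\label{sched}
\sigma^2\le\lambda,\qquad\mu_t=\mu_0\ee^{-\lambda t/4},\qquad\text{for which}\quad\gamma\le\frac{2\mu_0^{-1-q}}\lambda,\quad\gamma'\le\frac{2\mu_0^{-2\nu}}\lambda.
\end{equation}

\begin{corollary}\label{rate}
Assume \eqref{sched}, and let the initial data be i.i.d.\ copies of $x^{\rm in}$. Let $\delta\in(0,1/2)$.
\begin{itemize}
\item[\rm(i)] Suppose that $x^{\rm in}$ has a density, and that $P_\epsilon:=\Pp\{f(x^{\rm in})\le f_{\min}+\epsilon\}>0$ for a given $\epsilon>0$. Fix any $N\ge\max\{2,P_\epsilon^{-1}\log(1/\delta)\}$. If $\beta$ is large, $\mu_0$ is small, and $\sigma^2/\lambda$ is small in terms of $\beta$ and $\mu_0$, then $\Pp\{f(x_\infty)\le f_{\min}+2\epsilon\}\ge1-2\delta$.
\item[\rm(ii)] Suppose that $x^{\rm in}$ is uniform on a cube $[-b,b]^d$ that contains a global minimizer, and let $\beta\ge1$ and $\mu_0=\beta^{-1/(1-q)}\le\bar\mu$. Then, with probability at least $1-2\delta$,
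\[
f(x_\infty)-f_{\min}\le C\Big(N^{-\alpha/d}+\frac{\log N}\beta+\frac{\sigma^2\beta^{\vartheta}}\lambda\Big),\qquad\alpha=\frac{1-q}{1-q+\nu},\quad\vartheta=1+\frac{2\max\{q,\nu\}}{1-q},
\]
where $C$ does not depend on $N,\beta,\lambda,\sigma$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) We have $\Pp\{\fb>f_{\min}+\epsilon\}=(1-P_\epsilon)^N\le\delta$. By \eqref{sched}, the stated choices make each of the three error terms in \eqref{est} at most $\epsilon/3$.

(ii) Let $2bs_l$ be the range of $x^1_l(0),\dots,x^N_l(0)$. Given $Y$, the point $\bar x(0)$ is uniform on a box with sides $2b(1-s_l)$. The $s_l$ are independent with density $N(N-1)s^{N-2}(1-s)$ on $[0,1]$. Hence $\E p_0=(N/2b)^d$, and we may take $M=4(N/2b)^d/\delta$. This gives
\begin{equation}\label{unif}
\log\frac{4NM|\X|}\delta\le(d+2)\log\frac{140dN}\delta.
\end{equation}
The set $\X$ does not depend on $N$. The last two terms of \eqref{est} are $O(1/\beta)$ and $O(\sigma^2\beta^\vartheta/\lambda)$.

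It remains to bound $\fb$. For $x\ne z$ in the cube, $|f(x)-f(z)|\le2\kappa\mu^{1-q}/(1-q)+L\mu^{-\nu}\|x-z\|$. Taking $\mu$ proportional to $\|x-z\|^{1/(1-q+\nu)}$ shows that $f$ is $\alpha$-H\"older on the cube. For $\rho\le2b$, each particle starts within maximum-norm distance $\rho$ of the minimizer with probability at least $(\rho/2b)^d$. With probability at least $1-\delta$, some particle therefore starts within distance $2b(\log(1/\delta)/N)^{1/d}$.
\end{proof}

\begin{remark}
For locally Lipschitz $f$ and the smoothing function \eqref{conv}, we have $q=\nu=0$ and $\alpha=\vartheta=1$. Then \eqref{est}, \eqref{sched} and \eqref{unif} with $\mu_0=1/\beta$ give \eqref{headline}. In Corollary \ref{rate}(i), the number of particles does not depend on $\beta$. It is the number needed for one of them to start at a good value, which in general grows exponentially with $d$.
\end{remark}

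\subsection{Removing the Noise Term}

Add to the equation of every particle in \eqref{scbo} the same drift $B\,\dd t$, where
\begin{equation}\label{B}
B_l=\frac{\sigma^2\beta}2\av{u_l^2\partial_lf_t},\qquad l=1,\dots,d.
\end{equation}
We call the result the corrected algorithm. Since $\sigma u^i_l\circ\dd W_l=\sigma u^i_l\,\dd W_l+(\frac{\sigma^2}2u^i_l+B_l)\,\dd t$, it is \eqref{scbo} read in the Stratonovich sense with drift rate $\lambda+\sigma^2/2$.

\begin{theorem}\label{strat}
Let Assumption \ref{A1} hold and let $\mu_t=\mu_0\ee^{-\lambda t/4}$. Suppose that $\tilde f$ has jointly continuous third derivatives in $x$, and that the bounds on $\partial_\mu\tilde f$ and $\nabla_x\tilde f$ in Definition \ref{sf} hold on all of $\R^d$. Let $b,M,A$ be as above and put $\rho=7Ab+\frac12\beta L\mu_0^{-\nu}A^2b^2$. For all $\beta,\lambda>0$ and all $\sigma\ge0$, the particles of the corrected algorithm converge a.s.\ to a common state $x_\infty$, and with probability at least $1-\delta$,
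\[
f(x_\infty)\le\fb+\frac1\beta\log\frac{4NM(2\rho)^d}\delta+\frac{2\kappa\mu_0^{1-q}}{1-q}.
\]
\end{theorem}
\begin{proof}
The representation \eqref{red} remains valid with $B_l\,\dd t$ added to $\dd\bar x_l$. For initial positions in $[-b,b]^d$, \eqref{var} and $\nu\le1$ give
\[
|B_l|\le\tfrac12\beta L\mu_0^{-\nu}b^2\,\sigma^2\hat Z_l^2,\qquad\hat Z_l(t):=\ee^{\lambda t/8}Z_l(t).
\]
The process $\hat Z_l$ has the form \eqref{Z} with $7\lambda/8$ in place of $\lambda$, so $\int_0^\infty\hat Z_l^2\,\dd t<\infty$ a.s. This argument applies to a cube of any size. As in Theorem \ref{cons}, there is thus no explosion from any initial data, and $x_\infty$ exists. By \eqref{gbm1}, $\Pp\{\sigma^2\int_0^\infty\hat Z_l^2\,\dd t>A^2\}\le4/A$. Hence the probability that $\mathcal E_1$ holds and $x_\infty\notin[-\rho,\rho]^d$ is at most $9d/A\le\delta/2$.

Lemma \ref{area} applies with $v_0+B$ in place of $v_0$. The new drift adds $\sum_l\partial_{c_l}B_l\,\dd t$ to \eqref{dJ} and $\sum_l\av{\partial_lf_t}B_l\,\dd t$ to \eqref{dF}. Since $u^i_l=z_ly^i_l-z_lm_l$, \eqref{key} gives $\partial_{c_l}u^i_l=\beta a_l$. Therefore
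\[
\partial_{c_l}\av{u_l^2\partial_lf_t}=\av{u_l^2\partial_{ll}f_t}+2\beta a_l^2-\beta\av{u_l^2(\partial_lf_t)^2}+\beta\av{\partial_lf_t}\av{u_l^2\partial_lf_t},
\]
that is, $\partial_{c_l}B_l-\beta\av{\partial_lf_t}B_l=\frac12\sigma^2\beta Q_l$. So Lemma \ref{ident}, and with it Theorem \ref{gibbs}, holds for the corrected algorithm with
\[
R_t=\int_0^t\av{\partial_sf_s}\,\dd s\le\frac{\kappa\mu_0^{1-q}}{1-q}.
\]
The last step in the proof of Theorem \ref{main}, with $[-\rho,\rho]^d$ in place of $\X$, gives the estimate.
\end{proof}

By Remark \ref{moll}, the theorem covers all globally H\"older objectives. With $\mu_0=\beta^{-1/(1-q)}$, the error is $O(\log\beta/\beta)$ uniformly in $\lambda$ and $\sigma$.

\section{Examples and Sharpness}\label{sec5}

We return to the original algorithm \eqref{scbo} and test the estimates on three examples that can be treated analytically.

\begin{example}[Equality in the Gibbs bound]
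Let $f\in\mathcal C^2$, $\tilde f=f$, $\sigma=0$ and $K=\int\ee^{-\beta f}\dd x<\infty$. Put $\pi=\ee^{-\beta f}/K$. Take any shape $Y$, and let $p(c|Y)=\frac1N\sum_i\pi(c+y^i)$. Then $R=0$ and $p_0=\ee^{-\beta F_0}/K$, so \eqref{gb} says that $\Pp\{x_\infty\in S\}\le\int_S\pi\,\dd x$ for all Borel sets $S$. Both sides are probability measures, hence they are equal. Thus \eqref{gb} is an equality, and the consensus state has exactly the Gibbs law for every $N$.
\end{example}

\begin{example}[The terms $\fb$ and $\log N/\beta$]
Let $d=1$, $\sigma=0$, and $\tilde f(x,\mu)=f(x)=x$ on an interval containing the initial positions; compare \cite[Example 3.7]{CK}. The particles stay in this interval, and $a_1=\av{u_1}=0$. By \eqref{dF}, $f(x_\infty)=F_0$. For distinct initial positions, $\beta(f(x_\infty)-\fb)\to\log N$ as $\beta\to\infty$.
\end{example}

\begin{example}[The noise term]\label{hill}
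Let $d=1$, $N=2$, and let $f:\R\to\R_+$ be a Lipschitz function with
\[
f(x)=1+\big||x|-4\big|\qquad\text{for }|x|\le23.
\]
It has two wells at $\pm4$, separated by a hill at $0$. It may have a unique global minimizer outside this interval. We use \eqref{conv} with $\mu_0\le1/8$. On $[-22,22]$, the function $f_t$ is even and satisfies $|f_t'|\le1$, $|f_t-f|\le1/8$ and $|\partial_tf_t|\le-\dot\mu_t$. It is convex on $[\frac12,22]$ and equals $f$ on $[\frac14,\frac{15}4]\cup[\frac{17}4,22]$.

If $x^1(0)=-x^2(0)=4$ and $\sigma=0$, then $x_\infty=0$ by symmetry. So Assumption \ref{A1} cannot be dropped. The next theorem shows that, with noise, a loss also occurs from an open set of initial data.
\end{example}

\begin{theorem}\label{lower}
There is an absolute constant $\beta_0$ with the following property. In Example \ref{hill}, let $\beta\ge\beta_0$, $\lambda>0$, $\sigma\ge0$, and fix initial data with $6<-x^2(0)<x^1(0)<6.5$. Then, with probability at least $1/3$,
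\[
f(x_\infty)\ge\fb+\frac1{4000}\min\Big\{\frac{\sigma^2\beta}\lambda,1\Big\}-\mu_0-\frac{8\log\beta}\beta.
\]
\end{theorem}
\begin{proof}
Put $k=\min\{\sigma^2\beta/\lambda,1\}$, $c=(x^1+x^2)/2$ and $r=(x^1-x^2)/2=r(0)Z_1$. The quadratic variation of $r$ satisfies $\dd[r]=\sigma^2r^2\dd t$. Note that $6<r(0)<6.5$ and $3<\fb<3.5$. From \eqref{scbo},
\begin{equation}\label{two}
\dd x^1=2w_2\,\dd r,\qquad\dd x^2=-2w_1\,\dd r.
\end{equation}
Throughout, $\beta$ is larger than an absolute constant.

\emph{Step 1: an event for $r$.} Let $\Lambda_t=\int_0^t\mathbf 1_{\{5\le r\le5.5\}}\dd[r]$, and let $\mathcal G$ be the event that
\[
\sup_tr(t)<13,\qquad[r]_\infty\le\beta,\qquad\int_0^\infty\beta^2\ee^{-2\beta r}\dd[r]\le\log\beta,\qquad\Lambda_\infty\ge\frac k{800\beta}.
\]
By \eqref{gbm1} with $A=13/r(0)$, the first two conditions both hold with probability at least $1/2-254/\beta$. The process $\ee^{-2\beta r}$ takes values in $[0,1]$ and has drift $2\beta\lambda r\ee^{-2\beta r}\dd t+2\beta^2\ee^{-2\beta r}\dd[r]$. So the integral in the third condition has mean at most $1/2$, and this condition fails with probability at most $1/(2\log\beta)$.

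For the fourth condition, let $\tau$ be the first time that $r=5.25$, which is finite a.s., and let $s=10^{-4}/(\lambda+\sigma^2)$. By Doob's inequality, $\sigma|W_1(t)-W_1(\tau)|\le0.04$ on $[\tau,\tau+s]$ with probability at least $15/16$. In that case $|\log(r/5.25)|\le0.0401$, and hence $5\le r\le5.5$, on this interval. It follows that
\[
\Lambda_\infty\ge25\sigma^2s=\frac{\sigma^2}{400(\lambda+\sigma^2)}\ge\frac k{800\beta}.
\]
Thus $\Pp(\mathcal G)\ge\frac7{16}-\frac{254}\beta-\frac1{2\log\beta}\ge\frac13$.

\emph{Step 2: a process of finite variation.} Define
\[
H_t=\int_{-x^2(t)}^{x^1(t)}\ee^{-\beta f_t(x)}\dd x=\int_{r-c}^{r+c}\ee^{-\beta f_t(x)}\dd x.
\]
Then $H_0\le\ee^{-\beta\fb}$. Let $\zeta$ be the first time at which $c=0$, or $x^1=22$, or $H=\ee^{-11\beta/4}$. Before $\zeta$ we have $|x^2|<x^1<22$. Write $g_i=\ee^{-\beta f_t(x^i)}$ and apply It\^o's formula to $H$, using \eqref{two} and the evenness of $f_t$. The first-order term is $2(g_1w_2-g_2w_1)\dd r=0$. What remains satisfies
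\[
\dd H\le-\beta\dot\mu_tH\,\dd t+\Gamma\,\dd[r],\qquad\Gamma=-\frac{2\beta g_1g_2}{g_1+g_2}\big(w_2f_t'(x^1)+w_1f_t'(x^2)\big).
\]
In particular $\Gamma\le2\beta g_2$. We claim that, before $\zeta$,
\begin{equation}\label{Gam}
\Gamma\le\Big(4\beta^2\ee^{-2\beta r}-\frac{\beta^2}5\mathbf 1_{\{5\le r\le5.5\}}\Big)H+2\beta\ee^{-4\beta}.
\end{equation}

First let $5\le r\le5.5$. Then $c<1/\beta$, since otherwise $H\ge\int_{r-1/\beta}^r\ee^{-\beta f}\dd x\ge\ee^{-5\beta/2}/\beta>\ee^{-11\beta/4}$. So $f_t(x)=x-3$ on $[r-c,r+c]$, and $H=(g_2-g_1)/\beta$. This gives
\[
\Gamma=-2\beta^2w_1w_2H=-\frac{\beta^2H}{2\cosh^2(\beta c)}\le-\frac{\beta^2H}5.
\]
For the other values of $r$ there are three cases.
\begin{itemize}
\item If $x^2\le-\frac12$, convexity of $\ee^{\beta f_t}$ on $[\frac12,22]$ gives $f_t'(x^1)/g_1\ge f_t'(-x^2)/g_2=-f_t'(x^2)/g_2$. Hence $\Gamma\le0$.
\item If $|x^2|\le\frac12$, then $f_t(x^2)\ge4$, so $\Gamma\le2\beta\ee^{-4\beta}$.
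\item If $x^2\ge\frac12$, then $x^1<3.5$, since otherwise $H\ge\int_3^{3.5}\ee^{-\beta f}\dd x\ge\ee^{-2\beta}/2$. So $f_t(x)=5-x$ on $[\frac14,x^1]$. Hence $g_2=g_1\ee^{-2\beta r}$, and integration over $[x^1-1/\beta,x^1]$ gives $H\ge g_1/(2\beta)$. Therefore $\Gamma\le4\beta^2\ee^{-2\beta r}H$.
\end{itemize}
This proves \eqref{Gam}.

\emph{Step 3: conclusion.} On $\mathcal G$, Gronwall's inequality gives, for finite $t\le\zeta$,
\begin{equation}\label{Hb}
H_t\le\ee^{\beta\mu_0}\beta^4\big(\ee^{-\beta\fb-\beta^2\Lambda_t/5}+2\beta^2\ee^{-4\beta}\big)<\ee^{-11\beta/4},
\end{equation}
where we used $\mu_0\le1/8$ and $\fb>3$. So $H$ does not reach its stopping level. If $x^1(\zeta)=22$, then $-x^2=2r-22<4$ and $H\ge\int_{4.5}^5\ee^{-\beta f}\dd x\ge\ee^{-2\beta}/2$, contrary to \eqref{Hb}. Finally, $\dd c=(w_2-w_1)\dd r$ with
\[
|w_2-w_1|=\big|\tanh\big(\beta(f_t(r+c)-f_t(r-c))/2\big)\big|\le\beta c.
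\]
Up to $\zeta$, the process $c$ thus solves $\dd c=ch\,\dd r$ with $|h|\le\beta$, and it cannot vanish in finite time. Hence $\zeta=\infty$ a.s.\ on $\mathcal G$, and there $0\le x_\infty\le22$.

Let $t\to\infty$ in \eqref{Hb}. Since $\fb+k/4000<4$, we obtain
\[
2\int_0^{x_\infty}\ee^{-\beta f(x)}\dd x\le3\beta^6\ee^{-\beta(\fb+k/4000-\mu_0)}.
\]
If $x_\infty\le1$, then $f(x_\infty)\ge4$ and the assertion holds. Otherwise, the left side is at least $2\ee^{-\beta f(x_\infty)-1}/\beta$, and the assertion follows by taking logarithms.
\end{proof}

\begin{corollary}\label{iff}
Let $\beta_n\to\infty$, $\lambda_n>0$ and $\sigma_n\ge0$. Let $x^{(n)}_\infty$ be the consensus state of \eqref{scbo} with these parameters, the smoothing function \eqref{conv} and $\mu_t=\beta_n^{-1}\ee^{-\lambda_nt/4}$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\sigma_n^2\beta_n/\lambda_n\to0$.
\item[\rm(ii)] For every $d\ge1$, $N\ge2$, locally Lipschitz $f$, i.i.d.\ initial data with a density, and $\epsilon>0$, we have $\Pp\{f(x^{(n)}_\infty)>\fb+\epsilon\}\to0$.
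\end{itemize}
\end{corollary}
\begin{proof}
Under (i), \eqref{sched} holds for large $n$. For each fixed $\delta$, the error in \eqref{est} is $O(1/\beta_n+\sigma_n^2\beta_n/\lambda_n)$, which gives (ii). If (i) fails, then $\sigma_n^2\beta_n/\lambda_n\ge k$ along a subsequence, for some $k\in(0,1]$. Take Example \ref{hill} with initial data uniform on an interval containing $[-7,7]$. The initial condition of Theorem \ref{lower} holds with a positive probability that does not depend on $n$. So (ii) fails for $\epsilon=k/5000$.
\end{proof}

\section{Conclusions}\label{sec6}

We have estimated the distribution of the consensus state of the finite particle SCBO algorithm by means of a Jacobian identity. The resulting error bound holds with high probability, for any number of particles, without concentrated initial data and without assumptions on the minimizers. For locally Lipschitz objectives, the algorithm keeps its best initial value on all problems exactly when $\sigma^2\beta/\lambda\to0$. For globally H\"older objectives, the Stratonovich version keeps it at every noise level.

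The necessity statement concerns a fixed number of particles. It does not exclude convergence at a fixed It\^o noise level when $N\to\infty$ under assumptions on the landscape. Our results are also limited to continuous time. The change of variables uses injectivity of the flow, which a time step may destroy when $\beta$ is large, and we leave the corresponding estimates for numerical schemes open.

\end{document}
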